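# Maximizing Any Norm of the CUSUM Localizes Change-Points in Markov Chain Bernoulli Networks at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest estimator of a change-point in a dynamic network maximizes a norm of the CUSUM matrix. It is regarded as suboptimal and is usually followed by a refinement on split data. We show that this refinement is unnecessary. Suppose the edges are independent heterogeneous Markov chains with transition probabilities bounded away from zero, and take any norm dominated by the Frobenius norm. Once the signal exceeds a constant multiple of the Gaussian width of the norm, the maximizer has error $O_P(1/(\gamma\kappa^2))$. Here $\kappa$ is the norm of the jump and $1/\gamma$ is the mixing time. No rank or eigengap condition is needed, and the error involves neither the dimension nor a logarithm. For spectral criteria we remove the condition on the transition probabilities. With $K$ changes the error is of order $\log(K/\alpha)/(\gamma\kappa^2)$ at confidence $1-\alpha$. We prove a matching lower bound when $\kappa$ is comparable to the Frobenius norm of the jump.

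## 1 Introduction

Change-point analysis of a network sequence usually has two stages. A norm of the CUSUM matrix is first used to isolate the changes, and a different statistic then locates them. Wang, Yu and Rinaldo [15] estimate the jump by singular value thresholding on one sample and project an independent sample onto the estimate. Fan and Wu [5] carry this scheme over to Markov dependent edges. They isolate the changes by random interval distillation (RID), and then thin the series to obtain two nearly independent subsamples.

Fan and Wu also consider simply maximizing the operator norm of the CUSUM. They call this estimator naive and state that it is suboptimal for low-rank networks. Yet it is almost as accurate as their refinement in their simulations. We ask how accurate it really is, and whether the answer depends on the choice of norm.

Existing bounds for such maximizers grow with the dimension. Consider $m$ independent dense networks on $n$ nodes, with a jump of operator norm $\kappa$. Enikeeva and Klopp [4, Proposition 1] bound the error by a multiple of $\sqrt{nm\log(nm)}/\kappa$. For vectors, the bounds for the maximum norm [17] and for thresholded sums of squares [11] also depend on the dimension. The Euclidean norm is an exception, because its square can be expanded [2, 3]. The other dimension-free rates we know of use sample splitting [15, 16], or a second plug-in step under a stronger signal condition [7].

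The difficulty is that the direction in which the CUSUM attains its norm depends on the same observations that determine the location. For a general norm this direction is discontinuous in the data, and it need not be close to any fixed matrix. Our contributions are the following.

1. **Localization with an arbitrary norm.** Theorem 3.2 gives a dimension-free exponential tail bound for the maximizer of any norm. For independent dense networks and the operator norm, it improves the error from $\sqrt{nm\log(nm)}/\kappa$ to $1/\kappa^2$. This holds for jumps of any rank, down to a constant multiple of the detection boundary.

2. **Optimality without refinement.** Theorems 3.3–3.5 allow arbitrary connection probabilities and slow mixing. For bounded rank the naive maximizer is minimax optimal. For growing rank the same holds for the distance from the CUSUM to an operator norm ball. The factor $\log^3T$ in [5] becomes $\log(K/\alpha)$, which cannot be improved.

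3. **A decoupling lemma.** The noise in a block of time equals the conditional expectation of a copy that is independent of the CUSUM, plus a small remainder with independent entries (Lemma B.4). This replaces sample splitting and requires no smoothness of the norm.

The decoupling lemma combines ideas from initial enlargement of filtrations [6], Marton's couplings [9], and the extraction of a Bernoulli part from a lattice sum [10]. The spectral results use a block version of leave-one-out analysis [1].

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

### 1.1 Notations

Matrices are real, symmetric and $n\times n$, and $\langle B,B'\rangle=\operatorname{tr}(BB')$. Independence of entries refers to those on and above the diagonal. We write $\|B\|_{(r)}$ for the Euclidean norm of the $r$ largest singular values, so $\|B\|_{(1)}=\|B\|_{op}$. For scalar random variables, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms. Time intervals consist of integers. The letters $c,C$ denote positive absolute constants that may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small.

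## 2 Preliminary

### 2.1 Markov chain Bernoulli network

**Definition 2.1.** Adjacency matrices $A(1),\dots,A(T)$ form a Markov chain Bernoulli network if the trajectories $(A_{ij}(t))_t$, $i\le j$, are independent Markov chains on $\{0,1\}$. The kernels may depend on $i$, $j$ and $t$.

This is the model of [5], with the independence of trajectories used in its proofs made explicit.

Let $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$, and suppose that $\mathbb EA(t)$ is constant on each $(\eta_{k-1},\eta_k]$. Thus $\eta_k$ is the last time before a change, one less than the index in [5]. Put
$$J_k=\mathbb EA(\eta_k)-\mathbb EA(\eta_k+1),\qquad \Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}).$$
Let $\gamma\in(0,1]$ be such that, for every edge and every $t\notin\{\eta_k\}$,
$$\big|\mathbb P(A_{ij}(t+1)=1\mid A_{ij}(t)=1)-\mathbb P(A_{ij}(t+1)=1\mid A_{ij}(t)=0)\big|\le1-\gamma. \tag{1}$$
Conditioning on a null event is read as no conditioning. In the notation of [5], one may take $\gamma=1-\Xi\asymp\log^*(1/\Xi)$.

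When two consecutive marginals agree and are nondegenerate, the difference in (1) is their correlation. Hence (1) is preserved by time reversal.

### 2.2 Change-point localization setups

For $s<t<e$, the CUSUM matrix is
$$\tilde A^t_{s,e}=\sqrt{\frac{e-s}{(t-s)(e-t)}}\Big(\sum_{u=s+1}^tA(u)-\frac{t-s}{e-s}\sum_{u=s+1}^eA(u)\Big).$$
Throughout, $\|\cdot\|$ is a seminorm scaled so that $\|B\|\le\|B\|_F$. Its *width* is $w=1\vee\mathbb E\|G\|$, where $G$ has independent standard Gaussian entries. Some examples follow.

| Norm | Order of $w$, at most |
|---|---|
| Operator norm, or largest Euclidean row norm | $\sqrt n$ |
| Euclidean norm of the $r$ largest singular values | $\sqrt{nr}$ |
| Euclidean norm of the $s$ entries of largest modulus | $\sqrt{s\log(en^2/s)}$ |
| Largest operator norm of a principal $s\times s$ submatrix | $\sqrt{s\log(en/s)}$ |

## 3 Change-point estimation

### 3.1 Methodology

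We start from intervals $[l_k,r_k]$, $k\le\hat K$, which may be computed from the same data. Define
$$\mathcal E=\{\hat K=K,\ \text{and }\eta_k\in[l_k,r_k],\ r_k-l_k\le\Delta/2\text{ for all }k\}.$$
For the distilled intervals, shifted by one, [5, Theorem 3.1] gives conditions under which $\mathbb P(\mathcal E)\to1$.

**Algorithm 1 (direct maximization of a criterion $f$).**

1. Let $\hat\Delta$ be the smallest gap between consecutive points among $0$, $T$ and the midpoints of the intervals. Let $h$ be the largest power of two not exceeding $1\vee(\hat\Delta/12)$.
2. Round $l_k-\hat\Delta/4$ down and $r_k+\hat\Delta/4$ up to multiples of $h$, and clip to $[0,T]$. Call the results $s_k$ and $e_k$.
3. Output $\hat\eta_k\in\arg\max_{l_k\le t\le r_k}f(\tilde A^t_{s_k,e_k})$.

With $f=\|\cdot\|_{op}$ this is the naive estimator of [5], computed on a padded window. Fan and Wu use a similar padding for their refinement. The rounding leaves only a bounded number of possible windows for each change.

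Besides norms, we consider the Frobenius distance to the ball $\{\|\cdot\|_{op}\le\tau\}$. In terms of the eigenvalues $\lambda_i(B)$, it is
$$f_\tau(B)=\Big(\sum_i(|\lambda_i(B)|-\tau)_+^2\Big)^{1/2}.$$

### 3.2 Theoretical results

First consider a fixed window $(0,m]$ containing one change, with jump $J$, at a time $\eta\in\mathcal T=[m/8,7m/8]$. Write $\tilde A^t=\tilde A^t_{0,m}$ and
$$\operatorname{err}(f)=\max\{|t-\eta|:\ t\in\mathcal T,\ f(\tilde A^t)\ge f(\tilde A^\eta)\}.$$
This bounds the error of every maximizer over every subset of $\mathcal T$ containing $\eta$. For integers $d\ge1$ and a small absolute constant $c_1>0$, set
$$\Psi(\kappa,d)=\log\Big(e+\frac1{\kappa^2\gamma d}\Big)\exp\{-c_1\kappa^2(1+\gamma d)\}.$$

**Assumption 3.1.** For some $\epsilon\in(0,1/2]$, each edge either is nonrandom or satisfies $\mathbb P(A_{ij}(t')=y\mid A_{ij}(t)=x)\ge\epsilon$ for all $x,y\in\{0,1\}$ and $|t-t'|=1$.

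By Bayes' rule, it suffices that all initial and forward transition probabilities are at least $\sqrt\epsilon$.

**Theorem 3.2 (Any norm).** *Let Assumption 3.1 hold and put $\kappa=\|J\|$. If $\kappa\sqrt m\ge C\epsilon^{-9/2}w$, then for all $d\ge1$,*
$$\mathbb P\{\operatorname{err}(\|\cdot\|)\ge d\}\le C\,\Psi(\kappa,d).$$

The error is therefore $O_P(1/(\gamma\kappa^2))$. The quantities $n$, $w$ and $\epsilon$ enter only through the signal condition. For the operator norm and fixed $\epsilon$, that condition is $\kappa^2m\gtrsim n$. This is necessary even for detection in independent dense networks [4, Theorem 3].

**Remark 1 (General norms need some nondegeneracy).** Take independent snapshots and $\eta=m/4$. A first group of $\lceil\sqrt m\rceil$ edges is present up to time $\eta$ and absent afterwards. A second group of $m^7$ edges is absent up to time $\eta$ and Bernoulli$(m^{-5})$ afterwards. Let $\|B\|$ be the average of two terms: the Euclidean norm on the first group, and the Euclidean norm of the $m$ entries of largest modulus in the second.

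Then $\kappa\asymp m^{1/4}$ and $w\lesssim\sqrt{m\log m}$, so $\kappa\sqrt m/w\to\infty$ and $\Psi(\kappa,1)\to0$. With probability tending to one, no edge of the second group appears twice, and at least $m$ of them appear at time $\eta+1$. From $t=\eta$ to $t=\eta+1$, the second term then rises from $1/\sqrt3$ to $\sqrt3-o(1)$, while the first falls by $o(1)$. So the maximizer misses $\eta$.

For spectral criteria, Assumption 3.1 can be dropped.

**Theorem 3.3 (Spectral criteria).** *The following hold for all $d\ge1$, without Assumption 3.1.*

*(a) Let $\kappa=\|J\|_{op}$, and let $r_*$ be the number of singular values of $J$ exceeding $\kappa/2$. If $\kappa^2\gamma m\ge Cn$, then*
$$\mathbb P\{\operatorname{err}(\|\cdot\|_{op})\ge d\}\le Ce^{r_*}\Psi(\kappa,d).$$

*(b) Let $\kappa=\|J\|_F$ and $\operatorname{rank}J\le r\le n$. If $C\sqrt{n/\gamma}\le\tau\le c\kappa\sqrt{m/r}$, then*
$$\mathbb P\{\operatorname{err}(f_\tau)\ge d\}\le C\Psi(\kappa,d)+Cm^2e^{-c\gamma\tau^2}.$$

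We now return to multiple changes.

**Theorem 3.4 (Localization rate of Algorithm 1).** *Let $\Delta\ge24$, $\alpha\in(0,1)$ and $\Lambda=\log(2K/\alpha)$. Suppose that one of the following holds.*

*(a) $f=\|\cdot\|$, $\kappa=\min_k\|J_k\|$, Assumption 3.1 holds, and $\kappa\sqrt\Delta\ge C\epsilon^{-9/2}w$.*

*(b) $f=\|\cdot\|_{op}$, $\kappa=\min_k\|J_k\|_{op}$, and $\kappa^2\gamma\Delta\ge Cn$. In this case add $\max_kr_*(J_k)$ to $\Lambda$.*

*(c) $f=f_\tau$, $\kappa=\min_k\|J_k\|_F$, $r=\max_k\operatorname{rank}J_k$, and $C\sqrt{(n+\log T)/\gamma}\le\tau\le c\kappa\sqrt{\Delta/r}$.*

*Then, with probability at least $\mathbb P(\mathcal E)-\alpha$, less $T^{-1}$ in case (c), we have $\hat K=K$ and*
$$\max_k|\hat\eta_k-\eta_k|\le\frac{C\Lambda}{\gamma\kappa^2}. \tag{2}$$
*If moreover $\kappa^2\ge C\{\Lambda+\log\log(e/\gamma)\}$, the right side of (2) may be replaced by zero.*

**Remark 2 (Comparison with [5]).** Let $\kappa_2=\min_k\|J_k\|_F$. Theorem 3.3 of [5] states the rate $\log^3T/(\gamma\kappa_2^2)$. It assumes that $n$ is polynomial in $T$, that the connection probabilities are polynomially far from $0$ and $1$, that $\gamma\Delta\gg\log T$, and that $\kappa_2^2\gamma\Delta\gg nr\log^3T$.

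Case (c) needs none of the first three assumptions, and it weakens the last to $\kappa_2^2\gamma\Delta\gtrsim r(n+\log T)$. For bounded rank, case (b) attains the same improved rate with no tuning parameter in the localization step. Its signal condition already follows from condition (I) of [5, Theorem 3.1], which is assumed for distillation.

**Theorem 3.5 (Lower bound).** *Fix $\gamma\in(0,1]$, a nonzero $J$ with $|J_{ij}|\le1/2$, and integers $K\ge1$ and $1\le d\le\Delta$. Let $T=2(K+1)\Delta$. Consider the networks with $K$ jumps equal to $\pm J$ and spacing at least $\Delta$ that satisfy (1) and Assumption 3.1 with $\epsilon=\gamma/4$. Over this class,*
$$\inf_{\hat\eta}\sup\ \mathbb P\Big(\max_k|\hat\eta_k-\eta_k|\ge\frac d2\Big)\ge1-\Big(1-\tfrac14e^{-6\|J\|_F^2(1+\gamma d)}\Big)^K.$$

**Remark 3 (Minimax localization rate).** Let $\alpha\le1/16$, $\Lambda=\log(2K/\alpha)$ and $\|J\|_F^2\le\Lambda/60$. Suppose that $d=\lfloor\Lambda/(60\gamma\|J\|_F^2)\rfloor$ is at most $\Delta$. Then $6\|J\|_F^2(1+\gamma d)\le\Lambda/5\le\log(K/(8\alpha))$, so the lower bound is at least $1-e^{-2\alpha}>\alpha$.

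Thus (2) is optimal in $K,\alpha,\gamma$ and $\kappa$ in this range whenever $\kappa\asymp\|J\|_F$. This covers (c), (b) for bounded rank, and (a) for any norm that captures a fixed fraction of the Frobenius norm of the jump. For $\kappa^2\gtrsim\Lambda$ the error is zero, up to the $\log\log$ term in the condition.

## 4 Conclusion

In a nondegenerate Markov chain Bernoulli network, any norm of the CUSUM whose signal sufficiently exceeds its Gaussian width locates a change at a dimension-free rate. The norm can therefore be chosen to suit the expected structure of the jump, with no separate refinement.

We have not optimized the power of $\epsilon$ in Theorem 3.2. Our signal conditions also do not exploit the small variances of sparse networks, as those of [4, 15] do for independent snapshots.

## References

1. E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 2020.
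2. J. Bai. Common breaks in means and variances for panel data. *J. Econometrics* 157, 2010.
3. M. Bhattacharjee, M. Banerjee and G. Michailidis. Change point estimation in a dynamic stochastic block model. *J. Mach. Learn. Res.* 21, 2020.
4. F. Enikeeva and O. Klopp. Change-point detection in dynamic networks with missing links. arXiv:2106.14470.
5. X. Fan and W. Wu. Random interval distillation for detection of change-points in Markov chain Bernoulli networks. arXiv:2403.00600.
6. J. Jacod. Grossissement initial, hypothèse (H′) et théorème de Girsanov. *Lecture Notes in Math.* 1118, 1985.
7. A. Kaul, S. B. Fotopoulos, V. K. Jandhyala and A. Safikhani. Inference on the change point in high dimensional time series models via plug in least squares. arXiv:2007.01888.
8. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 2005.
9. K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6, 1996.
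10. D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24, 1979.
11. P. A. J. Moen, I. K. Glad and M. Tveten. Efficient sparsity adaptive changepoint estimation. arXiv:2306.04702.
12. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.
13. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.* 49, 2021.
16. T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80, 2018.
17. M. Yu and X. Chen. Finite sample change point inference and identification for high-dimensional mean vectors. arXiv:1711.08747.

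## Appendix A. Proofs

We use Talagrand's comparison inequality in its tail form [14, Section 8.6]. If $W$ has independent centered entries with $\psi_2$ norms at most $s$, then
$$\mathbb P\{\|W\|>Cs(w+\sqrt x)\}\le e^{-x},\qquad x\ge1. \tag{3}$$

Work in the window $(0,m]$, and define
$$Z_I=\sum_{s\in I}\big(A(s)-\mathbb EA(s)\big),\qquad \sigma_\ell=\frac{\ell}{\sqrt{1+\gamma\ell}}.$$
By Lemma B.1, (3) applies to $Z_I$ with $s=C\sigma_{|I|}$. Hence $\mathbb P(\|Z_I\|>C\sigma_{|I|}\sqrt x)\le e^{1+w^2-x}$ for $x\ge1$. Lemma B.2 and the triangle inequality then give
$$\mathbb P\Big(\max_{t\le m}\|Z_{(0,t]}\|>z\Big)\le Ce^{-cz^2/\sigma_m^2}\qquad\text{for }z\ge C\sigma_mw. \tag{4}$$

All our criteria are even, and the assumptions are invariant under time reversal. It therefore suffices to treat $t\ge\eta$. We may also assume $d\le m$. For $t\in\mathcal T$ with $t\ge\eta$,
$$\tilde A^t=a_tJ+W_t,\qquad W_t=b_t\Big(Z_{(0,t]}-\frac tmZ_{(0,m]}\Big),$$
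where $a_t=\eta\sqrt{(m-t)/(mt)}$ and $b_t=\sqrt{m/(t(m-t))}$. Treating $t$ as a real variable in this range,
$$a_t\ge\frac{\sqrt m}{22},\qquad -a_t'=\frac{\eta b_t}{2t}\ge\frac1{7\sqrt m},\qquad b_t\le\frac4{\sqrt m},\qquad |b_t'|\le Cm^{-3/2}. \tag{5}$$
A *block* is an interval $I=(u,v]$ with $\eta\le u<v\le7m/8$. Its length is $\ell=v-u$.

**Proposition A.1.** *There is an absolute constant $\delta\in(0,1/2000]$ with the following property. Let $f$ be convex, and let $V_v$ be a subgradient of $f$ at $\tilde A^v$. Suppose that on an event $\mathcal G$, for all $v\in\mathcal T$ with $v>\eta$,*
$$\langle V_v,J\rangle\ge\kappa/2,\qquad \max_{t\le m}|\langle V_v,Z_{(0,t]}\rangle|\le\delta\kappa m. \tag{6}$$
*Suppose also that, for an absolute constant $C_0$, some $\Gamma\ge1$, every block $I=(u,v]$ and every $x\ge1$,*
$$\mathbb P\big(\mathcal G\cap\{\langle V_v,Z_I\rangle>\delta\kappa\ell+C_0\sigma_\ell\sqrt x\}\big)\le\Gamma e^{-x}. \tag{7}$$
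*Then the probability that $\mathcal G$ holds and $f(\tilde A^t)\ge f(\tilde A^\eta)$ for some $t\in\mathcal T$ with $t\ge\eta+d$ is at most $C\Gamma\Psi(\kappa,d)$.*

*Proof.* For a block $I$,
$$\tilde A^v-\tilde A^u=(a_v-a_u)J+b_u\Big(Z_I-\frac\ell mZ_{(0,m]}\Big)+(b_v-b_u)\Big(Z_{(0,v]}-\frac vmZ_{(0,m]}\Big).$$
Convexity gives $f(\tilde A^v)-f(\tilde A^u)\le\langle V_v,\tilde A^v-\tilde A^u\rangle$. Put $Y_I=\mathbf 1_{\mathcal G}(\langle V_v,Z_I\rangle-\delta\kappa\ell)_+/C_0$. By (5) and (6), on $\mathcal G$ and for small $\delta$,
$$\sqrt m\,\{f(\tilde A^v)-f(\tilde A^u)\}\le-\frac{\kappa\ell}{14}+C\delta\kappa\ell+4\langle V_v,Z_I\rangle_+\le-\frac{\kappa\ell}{20}+4C_0Y_I.$$

Let $d_i=2^id$ and $x_i=c\kappa^2(1+\gamma d_i)$. Apply Lemma B.2 to the blocks inside $(\eta,\eta+2d_i]$, and sum the last inequality over the resulting partition of $(\eta,t]$. On $\mathcal G$, outside an event of probability $C\Gamma e^{-x_i}$, every $t\in\mathcal T$ with $d_i\le t-\eta<2d_i$ satisfies
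$$\sqrt m\,\{f(\tilde A^t)-f(\tilde A^\eta)\}\le-\kappa d_i/20+C\sigma_{2d_i}\sqrt{x_i}<0.$$
The last step uses $\sigma_{2d_i}\sqrt{x_i}\le2\sqrt c\,\kappa d_i$ with $c$ small. If $x_i<1$, the probability bound is trivial. Finally, sum over $i\ge0$, using $\sum_ie^{-2^iy}\le Ce^{-y}\log(e+1/y)$. ∎

**Proof of Theorem 3.2.** Assumption 3.1 implies (1) with $2\epsilon$ in place of $\gamma$. Since $\Psi$ decreases in $\gamma$, we may assume $\gamma\ge2\epsilon$.

Choose the subgradient $V_v$ as a function of $\tilde A^v$. It satisfies $\langle V_v,\tilde A^v\rangle=\|\tilde A^v\|$ and $|\langle V_v,B\rangle|\le\|B\|$ for all $B$. In particular $\|V_v\|_F\le1$.

**Step 1: verification of (6).** Let $\mathcal G=\{\max_t\|Z_{(0,t]}\|\le\delta\kappa m\}$. Since $\kappa\sqrt{\gamma m}\ge Cw$, (4) gives
$$\mathbb P(\mathcal G^c)\le Ce^{-c\kappa^2(1+\gamma m)}\le C\Psi(\kappa,d).$$
On $\mathcal G$ we have $\|W_v\|\le8\delta\kappa\sqrt m\le a_v\kappa/8$. Therefore $a_v\langle V_v,J\rangle\ge a_v\kappa-2\|W_v\|\ge a_v\kappa/2$, and (6) holds.

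**Step 2: verification of (7).** If $x>w^2$, then (3) gives $\langle V_v,Z_I\rangle\le\|Z_I\|\le C\sigma_\ell\sqrt x$ with probability at least $1-e^{-x}$.

Now let $1\le x\le w^2$. Apply Lemma B.4 to every random edge, with independent auxiliary randomization. The matrix $\tilde A^v$ is a function of the counts $N$ in that lemma. We obtain
$$Z_I=\mathbb E[Z'\mid A]+R,$$
where $Z'$ has the law of $Z_I$ and is independent of $\tilde A^v$. The entries of $R$ are independent and centered, with $\psi_2$ norms at most $C\epsilon^{-9/2}\ell/\sqrt m$. Consequently
$$\langle V_v,Z_I\rangle\le\mathbb E[\langle V_v,Z'\rangle\mid A]+\|R\|.$$

Conditioning on $V_v$ and using Lemma B.1 shows that $\|\langle V_v,Z'\rangle\|_{\psi_2}\le C\sigma_\ell$. Conditional expectation does not increase this norm. So the first term is at most $C\sigma_\ell\sqrt x$ with probability at least $1-e^{-x}$.

By (3) and the signal condition, $\|R\|\le C\epsilon^{-9/2}\ell w/\sqrt m\le\delta\kappa\ell$ with probability at least $1-e^{-x}$. Hence (7) holds with $\Gamma=2$, and Proposition A.1 applies. ∎

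**Proof of Theorem 3.3.** Set $r=1$ in part (a). In both parts, $\zeta=\sqrt{nr/(\kappa^2\gamma m)}$ is below a sufficiently small constant.

For each block $I$, take the copy $A^\circ$ from Lemma B.5. All these copies can be placed on one space by drawing them independently given $A$. A superscript $\circ$ marks quantities computed from $A^\circ$, and $H=\tilde A^v-\tilde A^{\circ v}$. For $1\le x\le nr$, Lemma B.5 and (3) give, with probability at least $1-2e^{-x}$,
$$\frac{\|H\|_{(r)}\|Z_I\|_{(r)}}{\kappa\sqrt m}\le C\big(\zeta^2\kappa\ell+\zeta\sigma_\ell\sqrt x\big). \tag{8}$$

In both parts, $V_v$ will have rank at most $r$ and unit Frobenius norm on $\mathcal G$. Then $\langle V_v,Z_I\rangle\le\|Z_I\|_{(r)}$, so (3) proves (7) for $x>nr$. It remains to check (6), and (7) for $x\le nr$.

**(a)** Use the event $\mathcal G$ of Step 1 above, which did not need Assumption 3.1 beyond the inequality $\kappa\sqrt{\gamma m}\ge Cw$. The corresponding event $\mathcal G^\circ$ fails with probability at most $Ce^{-n}\le Ce^{-x}$.

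Take $V_v=\operatorname{sign}(\lambda)yy^\top$, where $\lambda$ is an eigenvalue of $\tilde A^v$ of largest modulus and $y$ is a corresponding unit eigenvector. Let $\Pi$ project onto $r_*$ eigenvectors of $\tilde A^{\circ v}$ whose eigenvalues have the largest moduli.

On $\mathcal G\cap\mathcal G^\circ$, Weyl's inequality gives $|\lambda|\ge7a_v\kappa/8$. It also shows that the remaining eigenvalues of $\tilde A^{\circ v}$ have modulus at most $5a_v\kappa/8$. Projecting the identity $\lambda y-\tilde A^{\circ v}y=Hy$ onto the kernel of $\Pi$ gives $\|y-\Pi y\|_2\le4\|H\|_{op}/(a_v\kappa)$. Hence
$$|y^\top Z_Iy|\le\|\Pi Z_I\Pi\|_{op}+\frac{C\|H\|_{op}\|Z_I\|_{op}}{\kappa\sqrt m}.$$

The projector $\Pi$ is independent of $Z_I$. A $1/4$-net of the unit sphere in its range, of size at most $9^{r_*}$, yields $\mathbb P(\|\Pi Z_I\Pi\|_{op}>C\sigma_\ell\sqrt x)\le e^{r_*-x}$. Together with (8), this proves (7) with $\Gamma=Ce^{r_*}$.

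**(b)** Let $S_\tau(B)$ be obtained by soft-thresholding the eigenvalues of $B$ at $\tau$. The convex function $f_\tau=\|S_\tau(\cdot)\|_F$ has subgradient $S_\tau(B)/\|S_\tau(B)\|_F$, with $0/0=0$. Write $S=S_\tau(\tilde A^v)$.

Let $\mathcal G$ be the event that $\max_t\|Z_{(0,t]}\|_{op}\le\tau\sqrt m/8$ holds for $A$ and for every copy. By (4), $\mathbb P(\mathcal G^c)\le Cm^2e^{-c\gamma\tau^2}$. On $\mathcal G$ we have $\|W_v\|_{op}\le\tau$. So $\operatorname{rank}S\le r$ and
$$\|S-a_vJ\|_F\le2\tau\sqrt{2r}\le a_v\kappa/4,$$
and the same holds for $S^\circ$. It follows that $\|S\|_F\ge3a_v\kappa/4$ and $\langle V_v,J\rangle\ge\kappa/2$. Also $|\langle V_v,Z_{(0,t]}\rangle|\le\tau\sqrt{rm}\le\delta\kappa m$, which proves (6).

The map $S_\tau$ is the identity minus the projection onto a convex set, so it is firmly nonexpansive. As $\operatorname{rank}(S-S^\circ)\le2r$,
$$\|S-S^\circ\|_F^2\le\langle S-S^\circ,H\rangle\le\sqrt2\,\|S-S^\circ\|_F\|H\|_{(r)}.$$
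Thus $V_v-V_v^\circ$ has rank at most $2r$ and Frobenius norm at most $C\|H\|_{(r)}/(\kappa\sqrt m)$. Therefore
$$\langle V_v,Z_I\rangle\le\langle V_v^\circ,Z_I\rangle+\frac{C\|H\|_{(r)}\|Z_I\|_{(r)}}{\kappa\sqrt m}.$$
The first term has $\psi_2$ norm at most $C\sigma_\ell$, because $V_v^\circ$ is independent of $Z_I$. Now (8) proves (7) with $\Gamma=3$. Proposition A.1 completes both parts. ∎

**Proof of Theorem 3.4.** On $\mathcal E$, each midpoint is within $\Delta/4$ of its change-point. Hence $\Delta/2\le\hat\Delta\le3\Delta/2$ and $\Delta/48<h\le\Delta/8$.

Both $s_k$ and $e_k$ lie within $\Delta/2+\hat\Delta/3\le\Delta$ of $\eta_k$. So the window contains only one change, and no clipping occurs. Its length $m$ satisfies $\Delta/4\le m\le2\hat\Delta$. Thus $[l_k,r_k]$ stays at distance at least $\hat\Delta/4\ge m/8$ from both ends.

There are at most three possible values of $h$, and for each of them at most $49$ possible values of either endpoint. Apply Theorem 3.2 or 3.3 to each of these deterministic windows and take a union bound. In case (a),
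$$\mathbb P\big(\mathcal E\cap\{\max_k|\hat\eta_k-\eta_k|\ge d\}\big)\le CK\Psi(\kappa,d).$$
In case (b) the bound is multiplied by $\exp\{\max_kr_*(J_k)\}$. In case (c) we add $CT^3e^{-c\gamma\tau^2}\le T^{-1}$. The two claims follow by taking $d=\lfloor C\Lambda/(\gamma\kappa^2)\rfloor+1$ and $d=1$. ∎

**Proof of Theorem 3.5.** For $\omega\in\{0,1\}^K$, let $\eta_k=2k\Delta+\omega_kd$. Let the mean alternate between $(\mathbf 1\mathbf 1^\top\pm J)/2$, whose entries lie in $[1/4,3/4]$. At each time, an edge is redrawn from its current marginal with probability $\gamma$, and otherwise keeps its state. At the times $1$, $2k\Delta+1$ and $2k\Delta+d+1$, it is always redrawn. These networks belong to the stated class.

The stretches between forced redraws are independent, and only $(2k\Delta,2k\Delta+d]$ depends on $\omega_k$. The Kullback–Leibler divergence between the two marginals of edge $ij$ is at most $6J_{ij}^2$. By the chain rule and convexity, the divergence between the two laws of that stretch is at most $y=6\|J\|_F^2(1+\gamma d)$.

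Under the uniform prior, the Bayes error for $\omega_k$ is at least $e^{-y}/4$ [13, Lemma 2.6]. The posterior is a product measure, so no rule recovers $\omega$ with probability above $(1-e^{-y}/4)^K$. An estimator with all errors below $d/2$ recovers $\omega$ by rounding. ∎

## Appendix B. Additional lemmas

**Lemma B.1.** *Let $X$ be an edge trajectory in the window, let $|I|=\ell$, and let $|c_s|\le1$. Then $\|\sum_{s\in I}c_s(X_s-\mathbb EX_s)\|_{\psi_2}\le C\sigma_\ell$.*

*Proof.* If $\ell\le\lceil1/\gamma\rceil$, the sum is bounded by $\ell\le C\sigma_\ell$. Otherwise, as in [12], reveal the chain in groups of $\lceil1/\gamma\rceil$ times. By (1), changing the state at time $t$ changes the conditional mean of $X_{t+j}$ by at most $(1-\gamma)^{j-1}$. The Doob martingale therefore has at most $2\gamma\ell$ increments, each bounded by $3/\gamma$. Azuma's inequality gives the bound $C\sqrt{\ell/\gamma}\le C\sigma_\ell$. ∎

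**Lemma B.2.** *Let $Y_I\ge0$ be indexed by the subintervals of $(a,b]$, where $b-a\le L$. Suppose that $\mathbb P(Y_I>\sigma_{|I|}\sqrt x)\le\Gamma e^{-x}$ for all $I$ and $x\ge1$. Then, for $x\ge1$, with probability at least $1-C\Gamma e^{-x}$, every $(a,t]$ with $t\le b$ has a partition into intervals such that $\sum Y_I\le C\sigma_L\sqrt x$.*

*Proof.* Put $j_0=\lfloor\log_2L\rfloor$. For $0\le i\le j_0$, the dyadic grid anchored at $a$ has at most $2^{i+1}$ intervals of length $2^{j_0-i}$ inside $(a,b]$. Apply the hypothesis to them with $x+i$ in place of $x$. The total failure probability is at most $\Gamma e^{-x}\sum_i2^{i+1}e^{-i}$.

The binary expansion of $t-a$ partitions $(a,t]$ using at most one interval of each length. Since $\sigma_\ell^2/\ell$ increases with $\ell$, the sum is at most $\sigma_L\sum_i2^{-i/2}\sqrt{x+i}\le C\sigma_L\sqrt x$. ∎

The next lemma shows that a long sum carries little information about the initial state. For $p\ge2$, numbers $a,b\ge0$ and probability mass functions $P,Q$, define
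$$\rho(a,b)=\frac{|a-b|}{(a\vee b)^{1-1/p}},\qquad D_p(P,Q)=\Big(\sum_z\rho(P(z),Q(z))^p\Big)^{1/p},$$
with $\rho(0,0)=0$. We need three properties.

(i) *$D_p$ is a metric.* The value $\rho(a,b)$ increases when the interval between $a$ and $b$ is enlarged. For $a\le b\le c$, splitting $c-a$ at $b$ gives $\rho(a,c)\le\rho(a,b)+\rho(b,c)$. So $\rho$ is a metric, and Minkowski's inequality applies.

(ii) *$D_p^p$ is jointly convex, is at most $2$, and is unchanged by taking the product of both laws with a common law.* Indeed, $\rho^p=(a-b)_+^p/a^{p-1}+(b-a)_+^p/b^{p-1}$ is a sum of perspectives of convex functions. It is homogeneous of degree one and at most $a+b$.

(iii) *Two mixtures of $P$ and $Q$ with weights in $[\epsilon,1-\epsilon]$ are at distance at most $(1-\epsilon)D_p(P,Q)$.* For $a\le b$, both mixtures of $a$ and $b$ lie in $[a+\epsilon(b-a),b]$. The endpoints of this interval are at distance $(1-\epsilon)\rho(a,b)$.

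For a law $P$ on $\mathbb Z$, write $\mathsf TP$ for its translate by one.

**Lemma B.3.** *Let $X_0,\dots,X_L$ be a Markov chain on $\{0,1\}$ with all transition probabilities at least $\epsilon$. Let $P_x$ be the law of $X_1+\dots+X_L$ given $X_0=x$. Then, for $p\ge2$,*
$$D_p(P_0,P_1)\vee D_p(P_0,\mathsf TP_1)\le C\epsilon^{-5/2}\sqrt{p/(L+1)}.$$

*Proof.* **Step 1: a binomial law.** Let $P=\mathrm{Bin}(\nu,1/2)$. Then $(P+\mathsf TP)/2=\mathrm{Bin}(\nu+1,1/2)$, and on its support
$$\frac{P(z)-\mathsf TP(z)}{P(z)+\mathsf TP(z)}=\frac{\nu+1-2z}{\nu+1}.$$
Using $a\vee b\ge(a+b)/2$ and Khintchine's inequality, we get $D_p(P,\mathsf TP)\le2\sqrt{p/(\nu+1)}$.

**Step 2: translating the sum.** Let $L\ge1$. Given the even-indexed states, the $\lceil L/2\rceil$ odd-indexed states are independent. Each takes either value with probability at least $\epsilon^2$. So each can be generated as a fair coin with probability $2\epsilon^2$, and as another Bernoulli variable otherwise.

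Hence $P_x$ is a mixture of translates of $\mathrm{Bin}(\nu,1/2)$, where $\nu\sim\mathrm{Bin}(\lceil L/2\rceil,2\epsilon^2)$. Chernoff's bound gives $\mathbb P(\nu<\epsilon^2L/2)\le e^{-\epsilon^2L/8}$. By (ii) and Step 1,
$$D_p(P_x,\mathsf TP_x)^p\le\Big(\frac{8p}{\epsilon^2L}\Big)^{p/2}+2e^{-\epsilon^2L/8}.$$
Taking $p$th roots and using $e^{-y}\le y^{-1/2}$ gives $D_p(P_x,\mathsf TP_x)\le C\epsilon^{-1}\sqrt{p/(L+1)}$. This bound also holds for $L=0$.

**Step 3: forgetting the initial state.** Let $P_x^s$ be the law of $X_{s+1}+\dots+X_L$ given $X_s=x$, and put $g_s=D_p(P_0^s,\mathsf TP_1^s)$. For $s<L$, both $P_0^s$ and $P_1^s$ are mixtures of $P_0^{s+1}$ and $\mathsf TP_1^{s+1}$. So (iii) gives $D_p(P_0^s,P_1^s)\le(1-\epsilon)g_{s+1}$. By (i) and Step 2, with $g_{L+1}=0$,
$$g_s\le(1-\epsilon)g_{s+1}+C\epsilon^{-1}\sqrt{p/(L-s+1)}.$$
Iterate this inequality and use $(s+1)(L-s+1)\ge L+1$. Both distances in the lemma are then at most
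$$C\epsilon^{-1}\sqrt{\frac p{L+1}}\,\sum_{s\ge0}(1-\epsilon)^s\sqrt{s+1}\le C\epsilon^{-5/2}\sqrt{\frac p{L+1}}.\qquad∎$$

**Lemma B.4 (Decoupling).** *Let $X$ be a random edge satisfying Assumption 3.1, let $I=(u,v]$ be a block, and put $N=(\sum_{s\le v}X_s,\sum_{s>v}X_s)$. On an extended space there is a vector $(X_s')_{s\in I}$ that has the law of $(X_s)_{s\in I}$, is independent of $N$, and satisfies*
$$\Big\|\mathbb E\Big[\sum_{s\in I}(X_s-X_s')\,\Big|\,X\Big]\Big\|_{\psi_2}\le C\epsilon^{-9/2}\frac{\ell}{\sqrt m}.$$

*Proof.* We reveal the block backwards. For $s\in I$ let $\mathcal F_s=\sigma(X_{s+1},\dots,X_v)$, which is trivial for $s=v$. Put
$$\pi_s=\mathbb P(X_s=1\mid\mathcal F_s),\qquad \hat\pi_s=\mathbb P(X_s=1\mid\mathcal F_s,N).$$
Then $\pi_s=k_s(X_{s+1})$ for a function $k_s$ with values in $[\epsilon,1-\epsilon]$, and $k_v$ is constant.

**Step 1: the counts barely change the prediction.** Fix the values of $X_{s+1},\dots,X_v$. Let $Q_x$ be the conditional law of $N$ given these values and $X_s=x$. By the Markov property, $Q_x$ is a product of two laws.

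Up to a translation that does not depend on $x$, the first factor is the law of $X_1+\dots+X_s$ given $X_s=x$. The second factor depends on $x$ only if $s=v$, and it is then the law of $X_{v+1}+\dots+X_m$ given $X_v=x$. Both $s$ and $m-v$ are at least $m/8$. Apply Lemma B.3 to the reversed and the forward chain. With (i) and (ii), this gives
$$D_p(Q_0,Q_1)\le C\epsilon^{-5/2}\sqrt{p/m}.$$

The conditional law of $N$ given $\mathcal F_s$ is $M=\pi_sQ_1+(1-\pi_s)Q_0$. By Bayes' rule,
$$\hat\pi_s-\pi_s=\pi_s(1-\pi_s)\,\frac{Q_1(N)-Q_0(N)}{M(N)}.$$
Since $\pi_s(1-\pi_s)(Q_0\vee Q_1)\le M\le Q_0\vee Q_1$, we obtain $\mathbb E[|\hat\pi_s-\pi_s|^p\mid\mathcal F_s]\le D_p(Q_0,Q_1)^p$. This holds for every $p\ge2$, so
$$\|\hat\pi_s-\pi_s\|_{\psi_2}\le C\epsilon^{-5/2}/\sqrt m. \tag{9}$$

**Step 2: construction of the copy.** Given $X$, draw $U_s$, $s\in I$, independently. Let $U_s$ be uniform on $[0,\hat\pi_s]$ if $X_s=1$, and uniform on $(\hat\pi_s,1]$ if $X_s=0$.

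The variables $U_{s+1},\dots,U_v$ use only $N$, $\mathcal F_s$ and auxiliary randomness. Given $N$, $\mathcal F_s$ and these variables, $X_s$ is therefore still Bernoulli$(\hat\pi_s)$, and $U_s$ is uniform on $[0,1]$. Hence the $U_s$ are independent uniform variables, jointly independent of $N$.

Define $X'_v=\mathbf 1\{U_v\le k_v\}$ and, for $s<v$, $X_s'=\mathbf 1\{U_s\le k_s(X'_{s+1})\}$. This vector has the required law and is independent of $N$.

**Step 3: the copy is close.** Let $h_s=\mathbb P(X'_s\ne X_s\mid X)$ and $h_{v+1}=0$. Given $X$, the variable $U_s$ is independent of $X'_{s+1}$.

If $s=v$ or $X'_{s+1}=X_{s+1}$, a disagreement at time $s$ has probability $(\hat\pi_s-\pi_s)_+/\hat\pi_s$ when $X_s=1$. It has probability $(\pi_s-\hat\pi_s)_+/(1-\hat\pi_s)$ when $X_s=0$. Both are at most $|\hat\pi_s-\pi_s|/\epsilon$. Otherwise, an agreement at time $s$ has probability at least $\epsilon$, because $k_s\in[\epsilon,1-\epsilon]$. Thus
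$$h_s\le\epsilon^{-1}|\hat\pi_s-\pi_s|+(1-\epsilon)h_{s+1}.$$
Summing gives $\sum_sh_s\le\epsilon^{-2}\sum_s|\hat\pi_s-\pi_s|$. The conditional expectation in the lemma has modulus at most $\sum_sh_s$, so (9) completes the proof. ∎

**Lemma B.5 (Leaving out a block).** *For each block $I=(u,v]$ there is a copy $A^\circ$ of $A$, independent of $(A(s))_{s\in I}$, with the following property. Put $H=\tilde A^v-\tilde A^{\circ v}$ and $\beta=\sqrt{1+\gamma\ell}/(\gamma\sqrt m)$. For $1\le r\le n$ and $1\le x\le nr$,*
$$\mathbb P\big\{\|H\|_{(r)}>C\big(\beta\sqrt{nr}+\sqrt{x/\gamma}\big)\big\}\le e^{-x}.$$

*Proof.* Treat the edges independently. On $I$, let $X^\circ$ be an independent copy of the edge $X$. Extend the pair forwards, and independently backwards, by maximally coupling the transitions at each step. Given both paths on $I$, each chain is extended by its own kernels. So $X^\circ$ has the law of $X$ and is independent of $(X_s)_{s\in I}$.

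An agreement outside $I$ persists as we move away from $I$. A disagreement ends with probability at least $\gamma$ at each step, except possibly at the change. The number of disagreements outside $I$ therefore has $\psi_1$ norm at most $C/\gamma$.

The CUSUM weights are bounded by $4/\sqrt m$. By Lemma B.1, the independent centered entries of $H$ satisfy
$$\|H_{ij}\|_{\psi_1}\le\frac{C(\sigma_\ell+1/\gamma)}{\sqrt m}\le C\beta,\qquad \|H_{ij}\|_{\psi_2}\le\frac{C\sigma_m}{\sqrt m}\le\frac C{\sqrt\gamma}.$$
Thus $\mathbb P(|H_{ij}|>t)\le2\exp\{-c\max(t/\beta,\gamma t^2)\}$. Let $\varphi(y)=\operatorname{sign}(y)\min(\beta y^2,|y|/\sqrt\gamma)$, and let $g$ be standard Gaussian. The tail bound shows that $|H_{ij}|$ is stochastically dominated by $C(\beta+|\varphi(g)|)$.

Symmetrization and the contraction principle now give, with functions applied entrywise,
$$\big(\mathbb E\|H\|_{(r)}^x\big)^{1/x}\le C\beta\big(\mathbb E\|\operatorname{sign}(G)\|_{(r)}^x\big)^{1/x}+C\big(\mathbb E\|\varphi(G)\|_{(r)}^x\big)^{1/x}.$$
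By (3) and $x\le nr$, the first term is at most $C\beta\sqrt{nr}$.

For the second term we use Latała's theorem [8], applied to the two triangular parts. A matrix with independent centered entries and fourth moments at most $s^4$ has expected operator norm at most $Cs\sqrt n$. Hence $\mathbb E\|\varphi(G)\|_{(r)}\le C\beta\sqrt{nr}$. Since $\varphi$ is $2/\sqrt\gamma$-Lipschitz, Gaussian concentration bounds the second term by $C(\beta\sqrt{nr}+\sqrt{x/\gamma})$. Markov's inequality finishes the proof. ∎
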